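\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gap}{\textsc{Gap-Core}}

\title{On Approximate Core Membership in the $b$-Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imputation of a cooperative game is in the core if no coalition can earn more on its own than it is paid. Gangam, Taherijam and Vazirani proved that testing this condition is co-NP-complete for the bipartite $b$-matching game in which edges may be used repeatedly. Their theorem leaves open whether one can efficiently recognize the imputations under which some coalition would gain a fixed percentage by leaving.

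We show that this is hard as well. It is NP-hard to distinguish a core imputation from one under which some coalition can earn more than $1.395$ times its pay, even when all numbers are polynomially bounded integers. The hardness holds for every fixed factor below a constant $\tau\in(1.395,1.396)$. This constant is the exact threshold for \emph{separated} games, in which each capacity far exceeds the total capacity of the neighbors that are no larger. For arbitrary capacities, we give a polynomial time test for every fixed factor above $(3e-1)/(2e-1)\approx1.613$.
\end{abstract}

\section{Introduction}

The core asks that the worth of a game be divided so that no group of agents does better by leaving. Given a proposed division, or imputation, one would like to check whether it meets this demand. For the assignment game the check is easy \cite{SS71}. Gangam, Taherijam and Vazirani \cite{GTV25} showed that it is co-NP-complete for the edge-unconstrained bipartite $b$-matching game, where vertices have capacities and an edge may be matched many times.

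Their reduction starts from the knapsack problem. It relies on exponentially large numbers and does not give a constant gap between the worth of a coalition and its pay. Since leaving has costs, the size of this gap matters, and we are led to the following promise problem for a fixed $\alpha\ge1$.

\begin{center}
\begin{tabular}{|l|p{11cm}|}
\hline
\multicolumn{2}{|c|}{$\gap(\alpha)$}\\ \hline
\textbf{Instance:} & An edge-unconstrained bipartite $b$-matching game and an imputation.\\ \hline
\textbf{Question:} & Is the imputation in the core, or is some coalition worth more than $\alpha$ times its pay? One of the two is promised to hold.\\ \hline
\end{tabular}
\end{center}

The theorem of \cite{GTV25} is the case $\alpha=1$. Knapsack has an approximation scheme, so one might expect the problem to be easy for every $\alpha>1$. We show that it is not.

\textbf{Results:} Call a game with $n$ agents \emph{separated} if, for every vertex $u$, the neighbors whose capacity is at most that of $u$ have total capacity at most $1/n$ times that of $u$. Section~\ref{sec:tau} defines a constant $\tau$ and shows that $1.395<\tau<1.396$.
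\begin{enumerate}
\item For every fixed $1\le\alpha<\tau$, $\gap(\alpha)$ is co-NP-hard, even on separated games whose capacities, weights and profits are polynomially bounded integers (Theorem~\ref{thm:main}).
\item For every fixed $\alpha>\tau$, $\gap(\alpha)$ is solvable in polynomial time on separated games. So $\tau$ is the exact threshold for this class (Corollary~\ref{cor:sharp}).
\item For every fixed $\alpha>(3e-1)/(2e-1)=1.612\ldots$, $\gap(\alpha)$ is solvable in polynomial time for arbitrary capacities, given in binary (Theorem~\ref{thm:general}).
\end{enumerate}
For arbitrary capacities, we do not settle the factors from $\tau$ to $(3e-1)/(2e-1)$.

\section{Related Works}

The games studied here are also known as transportation games, and their core is never empty \cite{SLG01}. The closest work to ours is \cite{GTV25}, which also gives an exact polynomial time test for star graphs. If each edge may be matched only once, core membership is co-NP-complete by \cite{BKPW18}. See \cite{BBJ23} for a survey of matching games, and \cite{KTZ24,AC26} for the hardness of the nucleolus and the nucleon of $b$-matching games. We know of no earlier constant-factor hardness result for core membership in transportation games.

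Multiplicative relaxations of the core have been used for matching games on non-bipartite graphs, where the core can be empty \cite{Vaz22,XLF21}. Those papers construct an approximately stable allocation, whereas we test a given one. An approximate test of this kind has been studied in participatory budgeting \cite{MSW22}.

Our reduction starts from Feige's hardness theorem for maximum coverage \cite{Fei98}, in the form proved by Ezra, Feldman and Schlesinger \cite{EFS24}. The idea of trading coverage against the price of the chosen sets comes from the facility location lower bound of Guha and Khuller \cite{GK99}. Krishnaswamy and Sviridenko \cite{KS12} strengthened that bound for multilevel facility location by composing coverage instances over several levels, and we use a composition in the same spirit. In our setting, the prices must also deter coalitions that start at any intermediate level. These constraints determine $\tau$.

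Our algorithms use linear programs indexed by paths, as in \cite{BCG09,BR12}, top-down rounding on a tree \cite{GKR00}, and the shifting technique \cite{Bak94}. The algorithm for arbitrary capacities uses the configuration rounding of \cite{FGMS11}.

\section{Preliminaries}

Let $G=(N,E)$ be a bipartite graph on $n$ vertices, with rational edge weights $w_e\ge0$ and positive integer capacities $b_v$. A \emph{$b$-matching} gives each edge a nonnegative integer multiplicity so that the multiplicities at each vertex $v$ sum to at most $b_v$. In a \emph{fractional} $b$-matching they may be nonnegative reals.

\begin{definition}
The \emph{$b$-matching game} on $G$ has the vertices as agents. The \emph{worth} $\nu(S)$ of a coalition $S\subseteq N$ is the maximum weight of a $b$-matching in $G[S]$.
\end{definition}

\begin{definition}
A \emph{profit share} is a vector $p\in\mathbb{Q}_{\ge0}^N$, and $p(S)=\sum_{v\in S}p_v$. It is \emph{stable} if $\nu(S)\le p(S)$ for all $S$, and it is an \emph{imputation} if $p(N)=\nu(N)$. The stable imputations are the \emph{core} imputations. A coalition $S$ is \emph{$\alpha$-unstable} if $\nu(S)>\alpha\,p(S)$.
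\end{definition}

We use two standard facts about the polytope of fractional $b$-matchings of a bipartite graph. Its extreme points are integral, by total unimodularity, so every fractional $b$-matching in $G[S]$ has weight at most $\nu(S)$. Also, the support of an extreme point is a forest, since an even cycle in the support could be perturbed in both directions.

We write $x^+=\max\{x,0\}$ and
\[ f(t)=1-e^{-t}. \]
The function $f$ is increasing and concave, with $f(0)=0$ and $t/(1+t)\le f(t)\le t$ for $t\ge0$.

\section{Separated Games}

\begin{definition}
Let $0<\delta<1$. A game is \emph{$\delta$-separated} if, for every vertex $u$, the neighbors $v$ with $b_v\le b_u$ have total capacity at most $\delta b_u$. It is \emph{separated} if this holds with $\delta=1/n$.
\end{definition}

In such a game the two ends of an edge have different capacities. If $uv\in E$ and $b_u>b_v$, we call $u$ a \emph{parent} of $v$ and $v$ a \emph{child} of $u$. The \emph{value} of the edge is $c_{uv}=w_{uv}b_v$. Put
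\[ \varphi(S)=\sum_{v\in S}\max\{c_{uv}: u\in S\text{ is a parent of }v\}, \]
where an empty maximum is $0$.

\begin{lemma}\label{lem:phi}
In a $\delta$-separated game, $(1-\delta)\varphi(S)\le\nu(S)\le\varphi(S)$ for every $S$.
\end{lemma}

\begin{proof}
The edges from $v$ to its parents have total multiplicity at most $b_v$, which gives the upper bound. For the lower bound, let every $v\in S$ that has a parent in $S$ put $(1-\delta)b_v$ on its best such edge. The load at a vertex $u$ is at most $(1-\delta)b_u+\delta b_u$, so this is a fractional $b$-matching.
\end{proof}

\subsection{The Constant $\tau$}\label{sec:tau}

\begin{definition}
A \emph{plan} $\pi$ is a finite rooted tree with a positive real \emph{rate} on each edge. Suppose the edges at the root have rates $t_s$ and lead to the subplans $\pi_s$; there may be none. Define $a_0(\pi)=z_0(\pi)=1$ and
\[ a_{j+1}(\pi)=\sum_s t_s\,a_j(\pi_s),\qquad z_{j+1}(\pi)=f\Big(\sum_s t_s\,z_j(\pi_s)\Big). \]
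\end{definition}

\begin{definition}
A \emph{design} consists of an integer $L\ge0$ and nonnegative reals $g_i,d_i,q_i$ for $0\le i\le L$, with $d_i\le q_i$ and $d_0=q_0$. We set $g_i=d_i=q_i=0$ for all other integers $i$. The design is \emph{feasible} if, for all $0\le i\le L$ and all plans $\pi$,
\begin{equation}\label{eq:feas}
V_i(\pi):=\sum_{j\ge0}g_{i+j}\,z_j(\pi)-\sum_{j\ge1}d_{i+j}\,a_j(\pi)\ \le\ q_i .
\end{equation}
The constant $\tau$ is the supremum of the \emph{ratio} $\sum_i(g_i+q_i-d_i)\big/\sum_i q_i$ over feasible designs with $\sum_iq_i>0$.
\end{definition}

Informally, a design describes a coalition arranged in levels. Level $i$ is paid $q_i$, recovers all but $d_i$ of this through its parent edges, and gains $g_i$ from its children. A plan describes a competing coalition that incurs an $a_j$ multiple of the deficit $j$ levels down but, because of overlaps, collects only a $z_j$ fraction of the gain there.

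The one-vertex plan shows that $g_i\le q_i$. So every feasible design, including one with $\sum_iq_i=0$, satisfies
\begin{equation}\label{eq:tau}
\sum_i(g_i+q_i-d_i)\le\tau\sum_iq_i .
\end{equation}

\begin{lemma}
$1.395<\tau<1.396$.
\end{lemma}

\begin{proof}
\textbf{Lower bound.} For $0<\mu\le\lambda$ let
\[ D(\mu,\lambda)=\max_{t\ge0}\big(\lambda f(t)-\mu t\big)=\lambda-\mu+\mu\ln(\mu/\lambda), \]
and let $D(0,\lambda)=\lambda$. This function is nonnegative and nondecreasing in $\lambda$. Given $1=\mu_0>\mu_1>\dots>\mu_{L+1}=0$, consider the design
\[ q_i=D(\mu_{i+1},1),\qquad d_i=D(\mu_{i+1},\mu_i),\qquad g_L=1,\qquad g_i=0\ \ (i<L). \]
We claim that for all $0\le i\le L$, all plans $\pi$ and all $\lambda\ge\mu_{i+1}$,
\begin{equation}\label{eq:D}
\lambda z_{L-i}(\pi)-\sum_{j\ge1}d_{i+j}\,a_j(\pi)\le D(\mu_{i+1},\lambda).
\end{equation}
For $i=L$ both sides equal $\lambda$. For $i<L$, apply the claim for $i+1$ to each subplan, with $\lambda=\mu_{i+1}$:
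\[ \mu_{i+1}z_{L-i-1}(\pi_s)\le d_{i+1}+\sum_{j\ge1}d_{i+1+j}\,a_j(\pi_s). \]
Multiply by $t_s$ and sum. With $t=\sum_st_sz_{L-i-1}(\pi_s)$, we get $\mu_{i+1}t\le\sum_{j\ge1}d_{i+j}a_j(\pi)$. The left side of \eqref{eq:D} is therefore at most $\lambda f(t)-\mu_{i+1}t$, which proves the claim. The case $\lambda=1$ says that the design is feasible.

Take $L=7$ and the values of $\mu$ below. The other entries are rounded to six places, and $q_i-d_i=1-\mu_i+\mu_{i+1}\ln\mu_i$.
\begin{center}\small
\begin{tabular}{c|cccccccc}
$i$&0&1&2&3&4&5&6&7\\ \hline
$\mu_{i+1}$&.99&.97&.94&.88&.78&.61&.34&0\\
$q_i$&.000050&.000455&.001837&.007507&.026200&.088479&.293205&1\\
$q_i-d_i$&0&.000251&.001368&.005550&.020290&.068439&.221939&.66
\end{tabular}
\end{center}
The ratio is at least $1.97783/1.41774>1.395$.

\textbf{Upper bound.} Fix a feasible design. Inequality \eqref{eq:feas} extends to all $i<0$ by downward induction. Indeed, for such $i$ we have $g_i=0$ and $d_{i+1}=q_{i+1}$, so $f(t)\le t$ gives
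\[ V_i(\pi)\le\sum_st_s\big(V_{i+1}(\pi_s)-d_{i+1}\big)\le0=q_i. \]
Fix a plan, and let $Z=\sum_{j\ge0}z_j$ and $A=\sum_{j\ge1}a_j$. Summing \eqref{eq:feas} over all $i\le L$ gives $Z\sum_ig_i-A\sum_id_i\le\sum_iq_i$. If $A\le Z$, the ratio of the design is thus at most $1+1/Z$.

Let the plan be a path with $11$ edges, with rate $1.1$ on the edge at the root and $0.565$ on the others. Then $A=1.1(1-0.565^{11})/0.435<2.525$. For $1\le j\le11$ we have $z_j=f(1.1\,\xi_{j-1})$, where $\xi_0=1$ and $\xi_j=f(0.565\,\xi_{j-1})$. Hence $z_1,\dots,z_{11}$ are at least
\[ .6671,\ .3779,\ .2118,\ .1189,\ .0669,\ .0377,\ .0212,\ .0120,\ .0067,\ .0038,\ .0021 . \]
So $Z>2.526>A$, and $\tau\le1+1/2.526<1.396$.
\end{proof}

\subsection{An Efficient Test above $\tau$}

\begin{theorem}\label{thm:sep}
Fix $0<\delta<1$ and $\alpha>\tau/(1-\delta)$. On $\delta$-separated games, a deterministic polynomial time algorithm distinguishes stable profit shares from those with an $\alpha$-unstable coalition.
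\end{theorem}

Choose an integer $L$ and a rational $\beta$ with $\tau/(1-\delta)\le\beta\le\alpha L/(L+1)$. For a vertex $r$, consider all paths $P$ that start at $r$, move from parent to child at every step, and have $|P|\le L$ edges. Let $v(P)$ be the last vertex of $P$. Let $c(P)$ be the value of its last edge, or $0$ if $P=(r)$. Write $Q\succ P$ if $Q$ properly extends $P$. The linear program $\mathrm{LP}_r$ is
\begin{align}
\text{maximize}\quad&\sum_Py_P\big(c(P)-\beta\,p_{v(P)}\big)\notag\\
\text{subject to}\quad&\sum_{Q\succ P:\ v(Q)=v}y_Q\le y_P\qquad\text{for all paths $P$ and vertices $v$},\label{eq:lp}\\
&y_{(r)}=1,\qquad y\ge0.\notag
\end{align}
It has size $n^{O(L)}$. The algorithm solves $\mathrm{LP}_r$ for every $r$, and answers ``stable'' exactly when no optimum is positive. The next two lemmas prove Theorem~\ref{thm:sep}.

\begin{lemma}
If there is an $\alpha$-unstable coalition $S$, then some $\mathrm{LP}_r$ has a positive optimum.
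\end{lemma}

\begin{proof}
Join each vertex of $S$ to its best parent in $S$, if it has one. Capacities increase toward parents, so this is a rooted forest. Its value is $\varphi(S)>\alpha p(S)$. Group its edges by depth modulo $L+1$, and delete the group of least value. The remaining trees partition $S$, have depth at most $L$, and have total value more than $\beta p(S)$. So one of them, $T$, has value more than $\beta p(T)$. Let $r$ be its root. Setting $y_P=1$ on the paths of $T$ that start at $r$, and $y_P=0$ elsewhere, gives a feasible solution with positive objective.
\end{proof}

\begin{lemma}
If $p$ is stable, then no $\mathrm{LP}_r$ has a positive optimum.
\end{lemma}

\begin{proof}
Let $y$ be feasible, and put $\tilde p=p/(1-\delta)$. By Lemma~\ref{lem:phi}, $\varphi(S)\le\tilde p(S)$ for all $S$. For each path define
\[ q(P)=\tilde p_{v(P)},\qquad g(P)=\big(c(P)-q(P)\big)^+,\qquad d(P)=\big(q(P)-c(P)\big)^+, \]
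so that $c(P)=g(P)+q(P)-d(P)$. Summing by levels gives a design:
\[ q_i=\sum_{|P|=i}y_P\,q(P),\qquad d_i=\sum_{|P|=i}y_P\,d(P),\qquad g_i=\sum_{|P|=i+1}y_P\,g(P). \]
It suffices to show that this design is feasible, since then \eqref{eq:tau} gives
\[ \sum_Py_P\,c(P)\le\tau\sum_Py_P\,\tilde p_{v(P)}\le\beta\sum_Py_P\,p_{v(P)}. \]

Fix a plan $\pi$ and a path $P$ with $y_P>0$. We build a random coalition by a branching process. A \emph{token} $(R,\sigma)$ sits on a path $R$ with $y_R>0$ and carries a plan $\sigma$. We start with the token $(P,\pi)$. Suppose that $\sigma$ has root rates $t_s$ and subplans $\sigma_s$. For each $s$ and each one-edge extension $R'$ of $R$, a token $(R,\sigma)$ independently spawns a Poisson number of tokens $(R',\sigma_s)$, with mean $t_sy_{R'}/y_R$. By induction on the plan, the expected number of tokens on a path $Q\succ P$ is $a_{|Q|-|P|}(\pi)\,y_Q/y_P$.

Let $X$ be the set of last vertices of the paths that receive a token. For each vertex $v$ let
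\[ Y_v=\max\{(c_{uv}-\tilde p_v)^+:u\in X\text{ is a parent of }v\}, \]
and let $S=X\cup\{v:Y_v>0\}$. A vertex with $Y_v>0$ contributes at least $Y_v$ to $\varphi(S)-\tilde p(S)$. Any other vertex $v\in S$ lies in $X$. If $v=v(P)$, it contributes at least $-q(P)$. Otherwise $v=v(Q)$ for a path $Q\succ P$ with a token. The vertex before $v$ on $Q$ is then in $X$, so $v$ contributes at least $-d(Q)$. As $\varphi(S)\le\tilde p(S)$, taking expectations gives
\begin{equation}\label{eq:round}
\sum_v\Ex[Y_v]-\sum_{Q\succ P}\frac{y_Q}{y_P}\,a_{|Q|-|P|}(\pi)\,d(Q)\le q(P).
\end{equation}

\begin{claim}\label{cl:cover}
For every vertex $v$, \ $\displaystyle\Ex[Y_v]\ge\sum_{Q\succ P:\ v(Q)=v}\frac{y_Q}{y_P}\,z_{|Q|-|P|-1}(\pi)\,g(Q)$.
\end{claim}

Substitute the claim in \eqref{eq:round}, multiply by $y_P$, and sum over all $P$ with $|P|=i$ and $y_P>0$. By \eqref{eq:lp}, $y_P=0$ forces $y_Q=0$ for all $Q\succ P$. The result is therefore exactly \eqref{eq:feas}.
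\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cover}]
Fix $\theta>0$. Call a path $Q$ \emph{good} if $v(Q)=v$ and $g(Q)\ge\theta$. A token \emph{succeeds} if it, or one of its descendants, sits on a path with a good one-edge extension. We show by induction on the size of $\sigma$ that
\begin{equation}\label{eq:succ}
\Pr[(R,\sigma)\text{ succeeds}]\ge\sum_{\text{good }Q\succ R}\frac{y_Q}{y_R}\,z_{|Q|-|R|-1}(\sigma).
\end{equation}
By \eqref{eq:lp}, the coefficients $y_Q/y_R$ sum to at most $1$. If $R$ has a good one-edge extension, the left side is $1$ and we are done. Otherwise every good $Q\succ R$ has $|Q|\ge|R|+2$. The number of successful tokens spawned directly by $(R,\sigma)$ is Poisson, and by induction its mean is at least
\[ \sum_{\text{good }Q\succ R}\frac{y_Q}{y_R}\sum_st_s\,z_{|Q|-|R|-2}(\sigma_s). \]
The probability of success is $f$ applied to the mean. Since $f$ is increasing and concave with $f(0)=0$, Jensen's inequality gives \eqref{eq:succ}.

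If the initial token succeeds, then $Y_v\ge\theta$. Integrating \eqref{eq:succ} for $(P,\pi)$ over $\theta>0$ proves the claim.
\end{proof}

\subsection{Hardness for Profit Shares below $\tau$}

We use the following extension of Feige's theorem.

\begin{theorem}[{\cite[Proposition 3.2]{EFS24}}]\label{thm:efs}
Fix $M>1$ and $0<\varepsilon'<1/e$. Given a finite set $\Omega$, an integer $k$, and sets $F_1,\dots,F_m\subseteq\Omega$, each of size $|\Omega|/k$, it is NP-hard to distinguish these cases.
\begin{itemize}
\item[] \textbf{Yes:} some $k$ of the sets cover $\Omega$.
\item[] \textbf{No:} for every $\ell\le Mk$, any $\ell$ of the sets cover at most an $f(\ell/k)+\varepsilon'$ fraction of $\Omega$.
\end{itemize}
\end{theorem}

Given $0<\varepsilon\le1/2$, take $M=1/\varepsilon$ and $\varepsilon'=\varepsilon f(\varepsilon)$. Then in the No case,
\begin{equation}\label{eq:no}
\text{for every $\ell$, any $\ell$ of the sets cover at most a $(1+\varepsilon)f(\ell/k)$ fraction of $\Omega$.}
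\end{equation}
To see this, let $t=\ell/k$. If $t\le\varepsilon$, the fraction is at most $t\le(1+t)f(t)$. If $\varepsilon\le t\le M$, then $\varepsilon'\le\varepsilon f(t)$. If $t\ge M$, then $(1+\varepsilon)f(t)\ge(1+\varepsilon)t/(1+t)\ge1$.

\begin{theorem}\label{thm:share}
Fix $1\le\alpha<\tau$. It is NP-hard to distinguish stable profit shares from those with an $\alpha$-unstable coalition, even on separated games.
\end{theorem}

Fix a feasible design whose ratio exceeds $\alpha$. Round each $g_i$ down, and each $d_i$ and $q_i$ up, to a fine rational grid. This gives a rational feasible design whose ratio still exceeds $\alpha$. Choose a rational $0<\varepsilon\le1/2$ so small that, with $g_i'=g_i/(1+\varepsilon)^L$,
\begin{equation}\label{eq:eps}
(1-\varepsilon)\sum_i(g_i'+q_i-d_i)>\alpha\sum_iq_i .
\end{equation}
All these numbers depend only on $\alpha$. Take an instance of Theorem~\ref{thm:efs}, with $M$ and $\varepsilon'$ as above. For each $0\le i\le L$, create two kinds of vertices.
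\begin{itemize}
\item A \emph{node} for each sequence $s\in\{1,\dots,m\}^i$. It lies in layer $i$ and has profit $q_ik^{-i}$. If $i\ge1$, it is joined to the node $(s_1,\dots,s_{i-1})$ by an edge of value $(q_i-d_i)k^{-i}$.
\item A \emph{point} for each $\omega\in\Omega^i$. It lies in layer $i+1$ and has profit $0$. It is joined, by an edge of value $g_i'|\Omega|^{-i}$, to every node $s$ of length $i$ with $\omega\in F_{s_1}\times\dots\times F_{s_i}$.
\end{itemize}
For $i=0$ there is one node and one point, and they are adjacent. Every edge joins consecutive layers, so the graph is bipartite. Its number $n$ of vertices is polynomial in the size of the instance.

Let $B=\lceil4n^2/\varepsilon\rceil$, and give each vertex in layer $h$ the capacity $B^{L+1-h}$. The weight of an edge is its value divided by the smaller capacity of its ends. The game is $(n/B)$-separated, and $n/B\le\min\{\varepsilon,1/n\}$. The next two lemmas prove Theorem~\ref{thm:share}.

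\begin{lemma}\label{lem:yes}
In the Yes case there is an $\alpha$-unstable coalition.
\end{lemma}

\begin{proof}
Let $S$ consist of all points, and of all nodes whose entries index sets of the cover. It has $k^i$ nodes of length $i$, and every point is adjacent to one of its nodes. So $p(S)=\sum_iq_i$ and, since $d_0=q_0$, $\varphi(S)=\sum_i(g_i'+q_i-d_i)$. Now apply Lemma~\ref{lem:phi} and \eqref{eq:eps}.
\end{proof}

\begin{lemma}\label{lem:no}
In the No case $p$ is stable.
\end{lemma}

\begin{proof}
The nodes form a rooted tree. Let $T$ be a connected set of nodes whose top node $s$ has length $i$. Regard $T$ as a plan with rate $1/k$ on every edge. Then $T$ has exactly $k^ja_j(T)$ nodes of length $i+j$.

Let $C_j(T)\subseteq\Omega^j$ be the union of the products $F_{h_1}\times\dots\times F_{h_j}$ over all $(s,h_1,\dots,h_j)\in T$, and let $\rho_j(T)=|C_j(T)|/|\Omega|^j$. We show by induction on $j$ that
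\begin{equation}\label{eq:prod}
\rho_j(T)\le(1+\varepsilon)^jz_j(T).
\end{equation}
Both sides are $1$ for $j=0$. For $(s,h)\in T$, let $T_h$ be the subtree of $T$ with top node $(s,h)$. Then $C_{j+1}(T)=\bigcup_h\big(F_h\times C_j(T_h)\big)$. For $\omega\in\Omega^j$, let $\ell(\omega)$ be the number of $h$ with $\omega\in C_j(T_h)$. Apply \eqref{eq:no} for each $\omega$, and average over $\omega$ using the concavity of $f$:
\[ \rho_{j+1}(T)\le(1+\varepsilon)\,\Ex_\omega f\big(\ell(\omega)/k\big)\le(1+\varepsilon)f\Big(\frac1k\sum_h\rho_j(T_h)\Big)\le(1+\varepsilon)^{j+1}z_{j+1}(T). \]
The last step uses the induction hypothesis and $f(\lambda t)\le\lambda f(t)$ for $\lambda\ge1$.

The points of $\Omega^{i+j}$ adjacent to $T$ form the set $F_{s_1}\times\dots\times F_{s_i}\times C_j(T)$. Add up the values of the edges inside $T$ and of one edge for each point adjacent to $T$, and subtract $p(T)$. By \eqref{eq:prod} and \eqref{eq:feas}, the result is
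\[ k^{-i}\Big(\sum_{j=0}^{L-i}g'_{i+j}\,\rho_j(T)-\sum_{j=1}^{L-i}d_{i+j}\,a_j(T)-q_i\Big)\le k^{-i}\big(V_i(T)-q_i\big)\le0. \]
For any coalition $S$, the difference $\varphi(S)-p(S)$ is at most the sum of these quantities over the connected components $T$ of the nodes of $S$ in the tree. Hence $\nu(S)\le\varphi(S)\le p(S)$.
\end{proof}

\section{General Bipartite Graphs}

We first pass from profit shares to imputations, which gives the main theorem. We then give an algorithm that makes no assumption on the capacities.

\subsection{Hardness for Imputations}

\begin{theorem}\label{thm:main}
For every fixed $1\le\alpha<\tau$, and in particular for $\alpha=1.395$, $\gap(\alpha)$ is co-NP-hard. This holds even on separated games whose capacities, weights and profits are integers bounded by a polynomial in the number of agents.
\end{theorem}

\begin{proof}
As in \cite{GTV25}, we add vertices whose heavy edges take over the matching of the grand coalition. Start with the game of Theorem~\ref{thm:share}, and let $W$ be the largest of its weights and profits. Give each vertex $v$ a partner $v'$, adjacent only to $v$, with
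\[ b_{v'}=Bb_v,\qquad w_{vv'}=W,\qquad p_{v'}=Wb_v-p_v\ge0 . \]
The new graph is bipartite and has $2n$ vertices. Adjacent capacities differ by a factor of $B\ge(2n)^2$, so the game is separated.

Let $S$ be a coalition of the new game. Let $K$ be the set of original vertices that lie in $S$ together with their partners, and let $J$ be the set of the other original vertices in $S$. In a $b$-matching on $S$, the edges meeting $K$ have total multiplicity at most $b(K)=\sum_{v\in K}b_v$, and each has weight at most $W$. All other edges lie within $J$. Using the partner edges of $K$ to capacity, along with an optimal $b$-matching on $J$, attains the resulting bound. Thus
\[ \nu(S)=Wb(K)+\nu(J),\qquad p(S)\ge Wb(K)+p(J). \]
For the grand coalition, $J$ is empty and the second relation is an equality. So $p$ is an imputation. In the No case it is in the core, by Lemma~\ref{lem:no}. In the Yes case the coalition of Lemma~\ref{lem:yes} is still $\alpha$-unstable.

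Finally, a constant multiple of $(k|\Omega|)^LB^{L+1}$ is a common denominator of all weights and profits. Multiplying by it changes neither case. Since $L$ is a constant, all numbers become polynomially bounded integers.
\end{proof}

\begin{corollary}\label{cor:sharp}
On separated games, $\gap(\alpha)$ is co-NP-hard for every fixed $1\le\alpha<\tau$, and is solvable in polynomial time for every fixed $\alpha>\tau$.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:main}. For the second, choose $0<\delta<1$ with $\alpha>\tau/(1-\delta)$. If $n\ge1/\delta$, apply Theorem~\ref{thm:sep}. Otherwise check all coalitions.
\end{proof}

\subsection{A Test for Arbitrary Capacities}

\begin{theorem}\label{thm:general}
Fix $\alpha>(3e-1)/(2e-1)$. On all bipartite $b$-matching games, a deterministic polynomial time algorithm distinguishes stable profit shares from those with an $\alpha$-unstable coalition. In particular, it solves $\gap(\alpha)$.
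\end{theorem}

The algorithm examines a relaxation of the trees of depth two. For $\eta>0$ put
\[ \gamma=\frac{1-\eta-\sqrt\eta}{1+\eta},\qquad\gamma'=\frac{\gamma}{1+\eta}. \]
At $\kappa=1-1/e$ we have $(2+\kappa)/(1+\kappa)=(3e-1)/(2e-1)$. So we can choose a rational $0<\kappa<1-1/e$, and a small $\eta$ with $1/\sqrt\eta$ an integer, such that
\begin{equation}\label{eq:kappa}
2+\kappa\le\alpha(1+\kappa)\gamma' .
\end{equation}
An \emph{amount} is a number $(1+\eta)^i\le\max_vb_v$, where $i\ge0$ is an integer. There are polynomially many amounts, each of polynomial bit length.

Fix a vertex $r$ and a neighbor $v$ of $r$. A \emph{bundle} at $v$ assigns a number $x_v$ to the edge $rv$, and a number $x_{vu}$ to each other edge $vu$ at $v$. Either all these numbers are zero, or they satisfy the following conditions.
\begin{itemize}
\item $x_v$ is an amount, and each $x_{vu}$ is zero or an amount at most $b_u$.
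\item After each number is rounded up to a multiple of $\eta b_v/n$, their sum is at most $(1+\eta)b_v$.
\end{itemize}
The second condition holds whenever the unrounded sum is at most $b_v$.

Let $H$ be a set of at most $1/\eta$ neighbors of $r$, each with a prescribed amount. The program $\mathrm{LP}_{r,H}$ chooses a probability distribution over the bundles at each neighbor $v$ of $r$, subject to these constraints.
\begin{enumerate}
\item[(i)] With probability one, $x_v$ is the prescribed amount if $v\in H$, and $x_v\le\eta b_r$ if $v\notin H$.
\item[(ii)] $\sum_v\Ex[x_v]\le b_r$.
\item[(iii)] $\sum_v\Pr[x_{vu}>0]\le1$ for every vertex $u$ at distance two from $r$.
\end{enumerate}
It maximizes
\[ \sum_v\big(\gamma w_{rv}\Ex[x_v]-p_v\Pr[x_v>0]\big)+\kappa\sum_{v,u}\Ex\big[(\gamma w_{vu}x_{vu}-p_u)^+\big]-p_r . \]

This is a linear program of polynomial size. To see this, process the edges at $v$ in order and record the rounded partial sum, which takes $O(n/\eta)$ values. The bundles at $v$ then correspond to the source--sink paths of an acyclic digraph of polynomial size, whose arcs specify the number assigned to each edge. By flow decomposition, distributions over bundles can be replaced by unit flows. The objective and constraints depend only on the distribution of the number on each single edge, so they are linear in these flows.

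There are polynomially many pairs $(r,H)$. The algorithm answers ``stable'' exactly when no $\mathrm{LP}_{r,H}$ has a feasible solution with positive objective. The next two lemmas prove Theorem~\ref{thm:general}.

\begin{lemma}
If there is an $\alpha$-unstable coalition, then some $\mathrm{LP}_{r,H}$ has a feasible solution with positive objective.
\end{lemma}

\begin{proof}
Take an optimal $b$-matching of the coalition whose support is a forest. Some tree $T$ of this forest has weight $C>\alpha p(T)$. Root $T$ at any vertex $r_0$. In this proof, children and grandchildren refer to this rooting. For $v\ne r_0$, let $C_v$ be the weight times the multiplicity of the edge above $v$, and put $m_v=\gamma'C_v-p_v$.

Round each multiplicity in $T$ down to an amount, losing a factor of at most $1+\eta$. For $r\in T$, the edges down to its children and grandchildren define a bundle at each child. Give all other neighbors of $r$ the zero bundle. Let $H$ consist of the children whose amount exceeds $\eta b_r$, with those amounts prescribed. There are at most $1/\eta$ of them, and we obtain a feasible solution of $\mathrm{LP}_{r,H}$. If the lemma fails, then
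\[ \sum_{v\text{ child of }r}m_v+\kappa\sum_{u\text{ grandchild of }r}m_u\le p_r\qquad\text{for all }r\in T. \]
The same argument at $r_0$, with the grandchildren omitted, gives $\sum_{v\text{ child of }r_0}m_v\le p_{r_0}$. Add $\kappa$ times this inequality to the sum of the others. Each $m_v$ then has coefficient $1+\kappa$, so
\[ (1+\kappa)\big(\gamma'C-p(T)+p_{r_0}\big)\le p(T)+\kappa p_{r_0}. \]
Hence $(1+\kappa)\gamma'C\le(2+\kappa)p(T)$. By \eqref{eq:kappa}, $C\le\alpha p(T)$, a contradiction.
\end{proof}

\begin{lemma}
If $p$ is stable, then every feasible solution of every $\mathrm{LP}_{r,H}$ has objective at most $0$.
\end{lemma}

\begin{proof}
Draw the bundles independently. Since $G$ is bipartite, the vertices $u$ that occur in the numbers $x_{vu}$ are not neighbors of $r$. For each such $u$, let $Y_u=\max_v(\gamma w_{vu}x_{vu}-p_u)^+$. If $Y_u>0$, keep one edge $vu$ that attains the maximum. Discard all other edges at $u$. Put
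\[ S=\{r\}\cup\{v:x_v>0\}\cup\{u:Y_u>0\}. \]
Let $\Lambda=\sum_vx_v$ and $\Delta=(\Lambda/b_r-1)^+$. Divide the numbers on the edges at $r$ by $1+\Delta$, and then divide all numbers by $1+\eta$. The result is a fractional $b$-matching on $S$. Since $1/(1+\Delta)\ge1-\Delta$ and $1/(1+\eta)\ge\gamma$,
\begin{equation}\label{eq:gen}
0\ge\nu(S)-p(S)\ge\sum_{v:\,x_v>0}\Big(\frac{1-\Delta}{1+\eta}\,w_{rv}x_v-p_v\Big)+\sum_uY_u-p_r .
\end{equation}

Condition on the bundle at one neighbor $v$. By (i) and (ii), the conditional mean of $\Lambda$ is at most $(1+\eta)b_r$, and its conditional variance is at most $\sum_{v'\notin H}\Ex[x_{v'}^2]\le\eta b_r^2$. So the conditional mean of $\Delta$ is at most $\eta+\sqrt\eta$, and
\[ \Ex\Big[\frac{1-\Delta}{1+\eta}\,x_v\Big]\ge\gamma\,\Ex[x_v]. \]

Next fix $u$ and $\theta>0$, and let $t=\sum_v\Pr[\gamma w_{vu}x_{vu}-p_u\ge\theta]$. By (iii), $t\le1$. By independence, $\Pr[Y_u\ge\theta]\ge f(t)\ge\kappa t$. Integrating over $\theta$ gives
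\[ \Ex[Y_u]\ge\kappa\sum_v\Ex\big[(\gamma w_{vu}x_{vu}-p_u)^+\big]. \]
Thus the expectation of the right side of \eqref{eq:gen} is at least the objective, which is therefore at most $0$.
\end{proof}

\end{document}
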